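\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{Exact Start-Up Thresholds for the Mean Square Deviation of the $l_0$ RLS Algorithm with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how early a transient analysis of the $l_0$ norm constrained recursive least squares (RLS) algorithm can apply. The filter has $N\ge3$ taps and is exactly initialized. The input is prewindowed and Gaussian, of any nondegenerate colour, and the noise is white Gaussian. After $N+q-1$ samples, $q\ge1$, the mean square deviation (MSD) of conventional RLS is finite if and only if $q(q+1)>4N+2$. That of $l_0$ RLS is finite if and only if $q(q+1)>6N+6$. This holds for every unknown system, forgetting factor and constant positive attraction strength. Hence, for about $0.45\sqrt N$ consecutive instants, zero attraction turns a finite MSD into an infinite one. No bounded entrywise attractor of finite range, bounded away from zero on some interval, has a smaller threshold. With regularized initialization, the ratio of the two MSDs diverges at these instants as the regularization vanishes. The critical moment order of both filters is found exactly, by computing that of the inverse smallest singular value of a Gaussian convolution matrix.
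\end{abstract}

\section{Introduction}
Many impulse responses, such as those of echo paths and multipath channels, have few significant taps. Zero attracting adaptive filters exploit this by pulling small weights towards zero. The $l_0$ attractor of Gu, Jin and Mei~\cite{gu} acts only within a small range around the origin. Its use in LMS was analyzed in~\cite{su}, and Eksioglu and Tanc~\cite{eksioglu} combined it with RLS.

Mukhopadhyay, Das and Chakraborty~\cite{source} analyzed $l_0$ RLS; see also~\cite{das}. They replace the gain matrix $\bv P_n$ by a deterministic matrix for large $n$, and derive recursions for the mean deviation and the instantaneous MSD. They conclude that sufficiently weak attraction improves on conventional RLS in steady state. Gao et al.~\cite{gao} later gave transient models for $l_1$ RLS, treating the fluctuation of $\bv P_n^{-1}$ as small. RLS is chosen mainly for its fast start, so two questions arise. How early can such a description be valid? Does the advantage of weak attraction extend to the start-up phase?

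For conventional RLS, exact initialization with prewindowed data appears in~\cite{cioffi}, and the statistical effect of initialization is studied in~\cite{hubing,moustakides}. Related results on random Toeplitz matrices include high probability bounds for long data records~\cite{djehiche}, the decay of the smallest singular value at a fixed aspect ratio~\cite{onatski}, and the conditioning of banded matrices~\cite{manrique}. To our knowledge, these works do not give the exact range of finite moments for a prewindowed delay line, and they do not treat zero attraction.

We answer both questions by locating the instants at which the moments exist. For Gaussian data and exact initialization, we find an explicit number $\alpha$ such that the RLS deviation has a finite $p$th moment exactly when $p<\alpha$. The main result is that the $l_0$ attractor changes this critical order to
\[
\min\{\alpha,(\alpha+1)/2\},
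\]
and that no attractor of finite range, as defined in Section~\ref{sec:prelim}, does better.

The mechanism is as follows. If the data matrix has a singular value $\eps$, a weight fluctuates on the scale $1/\eps$. It falls in the attraction range with probability of order $\eps$, and then receives a correction of size $1/\eps^2$. Its conditional mean square therefore grows from $\eps^{-2}$ to $\eps^{-3}$.

The results concern moments during start-up, which are governed by rare inputs. They do not describe a typical run and do not contradict the steady state formulas of~\cite{source}.

\section{Preliminaries}\label{sec:prelim}
The unknown system $\bv s\in\real^N$ is observed through $y_m=\bv s^T\bv x_m+\nu_m$, $m\ge0$. Taps are numbered $0,\dots,N-1$. Let $\bv X_m$ have rows $\bv x_0^T,\dots,\bv x_m^T$, and put
\[
\bLam_m=\operatorname{diag}(\lambda^m,\dots,\lambda,1),\qquad
\bPhi_m=\bv X_m^T\bLam_m\bv X_m .
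\]
With $\bv P_m=\bPhi_m^{-1}$, the zero attracting RLS recursion is
\begin{equation}\label{eq:rec}
\bv w_m=\bv w_{m-1}+\bv P_m\bv x_m(y_m-\bv x_m^T\bv w_{m-1})+\kappa\bv P_m\bv g(\bv w_{m-1}),
\end{equation}
where $\bv g$ applies a scalar function $g$ to each entry. Conventional RLS has $\kappa=0$. For $\kappa>0$, the choice $g=-\sgn$ gives $l_1$ RLS, and $l_0$ RLS uses
\begin{equation}\label{eq:g}
g(t)=\begin{cases}\beta^2t-\beta\sgn(t),&|t|\le1/\beta,\\0,&\text{otherwise},\end{cases}
\end{equation}
with $\beta>0$ and $\sgn(0)=0$.

We call $g$ an \emph{attractor of finite range} if it is bounded and measurable, vanishes at $0$ and outside some interval $[-b,b]$, and satisfies $|g|\ge g_0>0$ on some open interval $J$. The function~(\ref{eq:g}) is an example.

Multiplying~(\ref{eq:rec}) by $\bPhi_m$, as in~\cite{gao}, gives
\[
\bPhi_m\bv w_m=\lambda\bPhi_{m-1}\bv w_{m-1}+\bv x_my_m+\kappa\bv g(\bv w_{m-1}).
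\]
We work with the summed form
\begin{equation}\label{eq:sum}
\bv w_m=\bv P_m(\bv r_m+\bv u_m),\qquad
\bv r_m=\sum_{t=0}^m\lambda^{m-t}\bv x_ty_t,\qquad
\bv u_m=\kappa\sum_{t=0}^{m-1}\lambda^{m-1-t}\bv g(\bv w_t).
\end{equation}
The deviation is $\bv h_m=\bv w_m-\bv s$, and the MSD is $\E\|\bv h_m\|^2$. The conventional RLS estimate is $\bv w^0_m=\bv P_m\bv r_m$.

\section{Modelling and assumptions}\label{sec:model}
The following assumptions are in force throughout.
\begin{enumerate}[label=\bfseries A.\arabic*]
\item The input follows one of two models.
\begin{itemize}
\item[(P)] \emph{Prewindowed delay line.} Here $\bv x_m=[x(m),\dots,x(m-N+1)]^T$ and $x(t)=0$ for $t<0$. Each vector $(x(0),\dots,x(m))$ is zero mean Gaussian with nonsingular covariance.
\item[(I)] \emph{Independent regressors.} The $\bv x_m$ are independent $\mathcal N(\bv 0,P_x\bv I)$ vectors, $P_x>0$.
\end{itemize}
\item The $\nu_m$ are independent $\mathcal N(0,P_\nu)$ variables, $P_\nu>0$, and are independent of the input.
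\item \emph{Exact initialization.} In model (P), tap $i$ is \emph{active} from time $i$ onwards. In model (I), all taps become active at time $N-1$. The matrix $\bv P_m$ is the inverse of the active block of $\bPhi_m$, padded with zeros, and the filter is given by~(\ref{eq:sum}).
\item $N\ge3$, $0<\lambda\le1$, and $\kappa$ is constant. The vector $\bv s$ is arbitrary.
\end{enumerate}
Some comments on these choices follow.
\begin{enumerate}
\item The matrix $\bv P_n$ in~\cite{source} is the unregularized inverse of a sum starting at time $0$, and the earlier contents of the delay line are left open. Model (P) uses the customary zero contents. Model (I) corresponds to the independence assumption made there.
\item The active block is almost surely invertible. For $m\ge N$, (\ref{eq:sum}) satisfies~(\ref{eq:rec}) with the ordinary inverse.
\item In model (P) we also consider the \emph{regularized initialization} $\bv w_{-1}=\bv 0$, $\bv P_{-1}=\delta^{-1}\bv I$. It is given by~(\ref{eq:sum}) with $(\bPhi_m+\delta\lambda^{m+1}\bv I)^{-1}$ in place of $\bv P_m$. Inactive weights are again zero. Its deviation is written $\bv h_m^\delta$.
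\item Nothing is assumed about the distribution, signs or sizes of the weights.
\end{enumerate}

\section{Performance analysis}
Fix a time $n\ge N-1$ and put $q=n-N+2$, so that $N+q-1$ samples have been received. Define
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}\displaystyle\min_{j\in\{0,\dots,q-1\}}\frac{q(q+1)+j(j+1)}{2(N+j)}&\text{in model (P)},\\[2mm] q&\text{in model (I)},\end{cases}
\qquad
\alpha_0=\min\Big\{\alpha,\frac{\alpha+1}2\Big\}.
\end{equation}
Taking $j=q-1$ shows that $\alpha\le q$. Below, $p$ is any positive real number.

\subsection{Moments of the gain matrix}
\begin{thm}\label{thm:gain}
$\E\|\bv P_n\|^{p/2}<\infty$ if and only if $p<\alpha$.
\end{thm}
\begin{proof}See Appendix~\ref{app:gain}.\end{proof}
For model (I) this is a classical property of Wishart matrices. The content of the theorem is the formula for model (P).

\subsection{Moments of the deviation}
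The first result is a lower bound for the whole class of attractors of finite range.
\begin{thm}\label{thm:lower}
Let $\kappa>0$ and let $g$ be an attractor of finite range. If $p\ge\alpha_0$, then $\E\|\bv h_n\|^p=\infty$. In model (P), moreover, $\E\|\bv h_n^\delta\|^p\to\infty$ as $\delta\to0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The $l_0$ attractor attains this bound.
\begin{thm}\label{thm:exact}
The moment $\E\|\bv h_n\|^p$ is finite
\begin{enumerate}[label=(\alph*)]
\item for conventional RLS, if and only if $p<\alpha$;
\item for $l_0$ RLS with any $\kappa,\beta>0$, if and only if $p<\alpha_0$;
\item for $l_1$ RLS in model (P), with $\kappa>0$, $n\ge N$ and rational $\lambda<1$, if and only if $p<\alpha/2$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\subsection{Consequences for the mean and the mean square}
\begin{cor}\label{cor:thresholds}
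In model (P), the mean deviation of $l_0$ RLS exists if and only if $q(q+1)>2N$. The MSD is finite if and only if
\[
q(q+1)>\begin{cases}4N+2&\text{for conventional RLS},\\ 6N+6&\text{for $l_0$ RLS},\\ 8N+12&\text{for $l_1$ RLS, under the conditions of Theorem~\ref{thm:exact}(c)}.\end{cases}
\]
In model (I), the MSD of conventional RLS is finite if and only if $q\ge3$, and that of $l_0$ RLS if and only if $q\ge4$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:exact}, the four conditions in model (P) are $\alpha>k$ for $k=1,2,3,4$. If $k\le q$, the quantity $q(q+1)+j(j+1)-2k(N+j)$ is smallest at $j=k-1$. Hence
\[
\alpha>k\iff q(q+1)>2kN+k(k-1).
\]
If $k>q$, both sides are false. In model (I), use $\alpha=q$.
\end{proof}
For an exactly initialized prewindowed filter, no refinement of the mean and MSD recursions of~\cite[Theorems IV.1 and IV.2]{source} can therefore give a correct finite value between time $N-1$ and these thresholds. The next corollary shows that the advantage over RLS found in~\cite[Corollary IV.1]{source} cannot be extended to the start-up phase by any tuning of $\kappa$ and $\beta$.

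\begin{cor}\label{cor:window}
In model (P), let $\kappa>0$ and let $g$ be an attractor of finite range. Suppose that
\begin{equation}\label{eq:window}
4N+2<q(q+1)\le6N+6.
\end{equation}
Then conventional RLS has finite MSD and the attracted filter has infinite MSD. With regularized initialization, the ratio of the attracted MSD to the conventional MSD tends to infinity as $\delta\to0$. The number of instants satisfying~(\ref{eq:window}) is at least one, and equals $(\sqrt6-2)\sqrt N+O(1)$.
\end{cor}
\begin{proof}
Condition~(\ref{eq:window}) says that $2<\alpha\le3$, so Theorem~\ref{thm:lower} applies with $p=2$. For every $\delta\ge0$, the MSD of conventional RLS is at most $P_\nu\E\operatorname{tr}\bv P_n+\|\bv s\|^2$, which is finite by Theorem~\ref{thm:gain}.

The least $q$ satisfying the left inequality has $q\le N+2$. Thus $q(q+1)\le4N+2+2q\le6N+6$. The count follows by solving the two quadratic inequalities.
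\end{proof}

The loss can be avoided if the attraction strength is allowed to depend on the gain matrix.
\begin{cor}\label{cor:gate}
Fix $B>0$ and a bounded measurable $g$. Apply the attraction term at time $m$ only if all taps are active and $\operatorname{tr}\bv P_m\le B$. Then $\E\|\bv h_n\|^p<\infty$ if and only if $p<\alpha$.
\end{cor}
\begin{proof}
Since $\bPhi_n\succeq\lambda^{n-m}\bPhi_m$, we have $\lambda^{n-m}\|\bv P_n\|\le B$ whenever attraction is applied at time $m\le n$. There are at most $q$ such times. Hence $\|\bv w_n-\bv w_n^0\|\le q\kappa B\sqrt N\sup|g|$, and Theorem~\ref{thm:exact}(a) applies.
\end{proof}

\section{Numerical values}
Table~\ref{tab} evaluates Corollary~\ref{cor:thresholds}; no simulation is involved. For $N=64$, the length used in the experiments of~\cite{source}, the window~(\ref{eq:window}) consists of the instants $n=78,\dots,81$.

\begin{table}[h]
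\centering
\caption{First time $n\ge N$ with finite MSD}\label{tab}
\begin{tabular}{c|cc|ccc}
\hline
&\multicolumn{2}{c|}{Model (I)}&\multicolumn{3}{c}{Model (P)}\\
$N$&RLS&$l_0$ RLS&RLS&$l_0$ RLS&$l_1$ RLS (rational $\lambda<1$)\\
\hline
16&17&18&22&24&26\\
64&65&66&78&82&85\\
512&513&514&555&565&574\\
4096&4097&4098&4222&4251&4275\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
The critical moment order of exactly initialized $l_0$ RLS has been determined for Gaussian data. On a prewindowed delay line, its MSD becomes finite after $N+\sqrt{6N}+O(1)$ samples, against $N+2\sqrt N+O(1)$ for conventional RLS. Neither retuning nor another attractor of finite range removes this delay, while gating the attraction by the size of $\bv P_m$ does. The size of the MSD just after the threshold, and the best threshold among attractors of unbounded range, are not determined here.

\appendices
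\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
In the appendices, $c$ and $C$ are positive constants. They may depend on $N$, $n$, the moment order, $\bv s$, the filter parameters and the laws of the data. They do not depend on the realized data or on the scale parameters $\eps,\rho,\theta$. Put
\[
L=n+1=N+q-1,\qquad \ell=N-1,\qquad T_j=j(j+1)/2.
\]
Let $\sigma$ be the smallest singular value of $\bv X_n$, and let
\[
d_m=\min\{\|\bv X_m\bv v\|:v_\ell=1\}.
\]
The sequence $d_m$ is nondecreasing, $\sigma\le d_n$, and $\sigma^{-2}\le\|\bv P_n\|\le\lambda^{-n}\sigma^{-2}$.

In model (P) we identify vectors with polynomials. Let $\mathcal P_d$ denote the real polynomials of degree less than $d$, and write $f_i$ for the coefficient of $z^i$ in $f$. The input is the polynomial $x\in\mathcal P_L$ whose coefficients are the samples at times $0,\dots,n$. For $v\in\mathcal P_N$, the vector $\bv X_mv$ lists the coefficients $0,\dots,m$ of $xv$.

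The first three subsections bound $\Pr(\sigma\le\eps)$ from above in model (P). The rescaling follows the Newton polygon approach to integrability exponents~\cite{varchenko}. The use of a derivative to control a repeated factor is familiar from the Mason--Stothers theorem~\cite{stothers}.

\subsection{A rank lemma}
For $1\le j\le q$, let $\Pi_j$ extract the $N+j-1$ coefficients with indices $q-j,\dots,L-1$.

\begin{lem}\label{lem:rank}
Let $x\in\mathcal P_L$ have degree $k\ge q$, with $(x_0,\dots,x_{q-1})\ne0$. Suppose that $0\ne v\in\mathcal P_N$ and $\Pi_j(xv)=0$. Then the linear map $(\xi,u)\mapsto\Pi_j(\xi v+xu)$ on $\mathcal P_{k+1}\times\mathcal P_N$ is onto.
\end{lem}
\begin{proof}
Put $F=xv$ and $D=k+N-1$. Let $\mu$ be the lowest index with $F_\mu\ne0$. Then $\mu\le(q-1)+(N-1)=L-1$, so $\Pi_jF=0$ forces $\mu<q-j$. Since $\deg F\ge q$, there is also a least index $\mu'\ge L$ with $F_{\mu'}\ne0$. Thus $F$ is supported on $[\mu,q-j-1]\cup[\mu',D]$.

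Write $\gcd(x,v)=z^eG$ with $G(0)\ne0$, so that $e\le\mu$. Every multiple of $z^eG$ of degree at most $D$ has the form $\xi v+xu$ with $\xi\in\mathcal P_{k+1}$ and $u\in\mathcal P_N$. Indeed, B\'ezout's identity gives a representation with $\deg\xi<k$, and comparing degrees gives $\deg u<N$.

Suppose that a linear form $\varphi$ vanishes on all these multiples, and that $\varphi_i=\varphi(z^i)$ is supported on $[q-j,L-1]$. We must show that $\varphi=0$. The numbers $\varphi_e,\dots,\varphi_D$ satisfy the linear recurrence with characteristic polynomial $G$. Since $G(0)\ne0$, they extend to a two-sided solution $(\psi_i)_{i\in\mathbb Z}$. This defines a linear form $\psi$ on Laurent polynomials that vanishes on all multiples of $G$.

Because $G^2$ divides $F$, the polynomial $G$ divides $H=zF'-\mu F$, whose coefficients are $(i-\mu)F_i$. We claim that, for every $t\ge0$, the sequence $\psi$ vanishes on
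\[
[\mu-t,\,q-j-1]\cup[\mu'-t,\,D].
\]
This holds for $t=0$. If it holds for $t-1$, then
\[
0=\psi(z^{-t}H)=(\mu'-\mu)F_{\mu'}\psi_{\mu'-t},\qquad
0=\psi(z^{-t}F)=F_\mu\psi_{\mu-t}+F_{\mu'}\psi_{\mu'-t},
\]
so it holds for $t$. Hence $\psi_i=0$ for all $i\le D$, and $\varphi=0$.
\end{proof}

\subsection{A local volume bound}
\begin{lem}\label{lem:local}
Let $x^\circ\in\mathcal P_L$ have degree $k\ge q$, with $(x^\circ_0,\dots,x^\circ_{q-1})\ne0$. There are a neighbourhood $O$ of $x^\circ$ and a constant $C$ with the following property. For $0<t_0\le\dots\le t_{q-1}$, let $Z$ be the set of $x\in O$ for which some unit $v\in\mathcal P_N$ satisfies
\begin{equation}\label{eq:box}
|(xv)_i|\le t_{\max(q-1-i,\,0)},\qquad 0\le i\le L-1.
\end{equation}
Then every slice of $Z$ with $x_{k+1},\dots,x_{L-1}$ fixed has $(k+1)$-dimensional volume at most $C\prod_{i=0}^{q-1}\min(1,t_i)$.
\end{lem}
\begin{proof}
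Fix $j$ and consider $\Psi_j(x,v)=\Pi_j(xv)$, with $v$ on the unit sphere. At a zero $(x^\circ,v)$, the derivative with respect to $(x_0,\dots,x_k,v)$ is onto by Lemma~\ref{lem:rank}. Restricting $v$ to the sphere loses nothing, since the radial direction maps to $\Pi_j(x^\circ v)=0$.

By the inverse function theorem, near this zero the components of $\Psi_j$ can replace $N+j-1$ of these variables as coordinates. The Jacobian is bounded below, uniformly in the parameters $x_{k+1},\dots,x_{L-1}$. Finitely many such neighbourhoods cover the zeros with $x=x^\circ$. Outside them, $\|\Psi_j\|_\infty>c_0>0$ for $x\in O$, if $O$ is small. Thus, in each slice, the preimage under $\Psi_j$ of a box contained in $[-c_0,c_0]^{N+j-1}$ has measure at most $C$ times the volume of the box. Choose a bounded $O$ and a constant $c_0$ that work for all $j$.

Let $j$ now be the number of $t_i$ not exceeding a sufficiently small constant $c_1$. If $j=0$, the claim is trivial. Otherwise, if $v$ satisfies~(\ref{eq:box}), every unit vector within distance $t_0$ of $v$ satisfies it up to a constant factor. These vectors form a cap of measure at least $ct_0^{N-1}$. By Fubini's theorem,
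\[
ct_0^{N-1}\vol(\text{slice of }Z)\le Ct_0^N\,t_1\cdots t_{j-1}.
\]
The claim follows, since $t_i>c_1$ for $i\ge j$.
\end{proof}

\subsection{Summing over scales}
Fix $0<r<\alpha$. We show that
\begin{equation}\label{eq:smallball}
\Pr(\sigma\le\eps)\le C\eps^r .
\end{equation}
First consider Lebesgue measure on the cube $\|x\|_\infty\le1$, ignoring the null set $x_0=0$. Put
\[
A(\rho)=\max_{i<q}|x_i|\rho^i,\qquad B(\rho)=\max_{i\ge q}|x_i|\rho^i .
\]
Let $\rho$ be the largest of $1,\frac12,\frac14,\dots$ with $B(\rho)\le A(\rho)$.

The matrix $\bv X_n$ has full column rank whenever $(x_0,\dots,x_{q-1})\ne0$. So if $\rho=1$, compactness gives $\sigma\ge c\|x\|_\infty$. These $x$ contribute volume at most $C\min(1,\eps^L)\le C\eps^r$.

If $\rho<1$, maximality gives $2^{-L}A(\rho)<B(\rho)\le\rho^q$. Let $\theta$ be the integer power of two with $\theta\rho^q/2<A(\rho)\le\theta\rho^q$, so that $\theta<2^{L+1}$. The rescaled polynomial $\tilde x(z)=x(\rho z)/(\theta\rho^q)$ lies in the fixed compact set
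\[
\mathcal K=\Big\{\|\tilde x\|_\infty\le1,\ \ \max_{i<q}|\tilde x_i|\ge\tfrac12,\ \ \max_{i\ge q}|\tilde x_i|\ge2^{-L-1}\Big\}.
\]
It also lies in the centred box $Q$ with nonincreasing half-sides $\omega_i=\min(1,\rho^{i-q}/\theta)$. In the original coordinates, $Q$ has volume at most $2^L\theta^q\rho^{T_q}$.

Suppose that $\|\bv X_nv\|\le\eps$ for a unit $v$. The polynomial $v(\rho z)$ has norm at least $\rho^{N-1}$. After normalization, it satisfies~(\ref{eq:box}) for $\tilde x$ with
\[
t_i=\frac{\eps}{\theta\rho^{N+i}} .
\]

Cover $\mathcal K$ by finitely many neighbourhoods $O$ from Lemma~\ref{lem:local}, each so small that $|\tilde x_k|\ge|x_k^\circ|/2$ on it. If $O$ meets $Q$, then $\omega_0\ge\dots\ge\omega_k\ge c$, and so $\prod_{i>k}2\omega_i\le C\vol Q$. Integrate the slice bound over the remaining coordinates of $Q$, and return to the original coordinates. The set of $x$ with the given $(\rho,\theta)$ and $\sigma\le\eps$ then has volume at most
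\[
C\theta^q\rho^{T_q}\prod_{i=0}^{q-1}\min(1,t_i).
\]

Let $j=\lfloor r\rfloor\le q-1$. The product is at most $t_0\cdots t_{j-1}t_j^{\,r-j}$, so the volume is at most
\[
C\eps^r\,\theta^{q-r}\rho^{T_q+T_j-r(N+j)} .
\]
The exponents of $\theta$ and $\rho$ are positive because $r<\alpha\le q$. Summing over dyadic $\theta<2^{L+1}$ and $\rho<1$ gives $C\eps^r$.

By homogeneity, the corresponding volume in the cube $\|x\|_\infty\le M$ is at most $CM^{L-r}\eps^r$. Summing over dyadic shells against the Gaussian density proves~(\ref{eq:smallball}).

\subsection{Ill-conditioned inputs}
The next lemma supplies the matching lower bound, with extra information needed in Appendix~\ref{app:lower}.

\begin{lem}\label{lem:bad}
In either model, for every sufficiently small $\eps>0$ there is an input event $\mathcal B_\eps$ with $\Pr(\mathcal B_\eps)\ge c\eps^\alpha$ on which the following hold.
\begin{enumerate}[label=(\roman*)]
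\item $\|\bv X_n\|\le C$ and $d_n\le C\eps$.
\item If $\alpha>1$, then $d_{n-1}\ge c\eps$ and $d_{n-2}\le\frac13\lambda^{n/2}d_{n-1}$.
\item In model (P), $\|\bv X_n\bv v\|\le C\eps$ for a vector $\bv v$ that tends to $\bv e_\ell$ uniformly as $\eps\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Model (I).} Condition on the first $N-1$ columns of $\bv X_n$. For $N-1\le m\le n$, the vectors supported on rows $0,\dots,m$ and orthogonal to these columns form nested spaces of dimension $m-N+2$. Hence
\begin{equation}\label{eq:chi}
d_m^2=P_x(\gamma_1^2+\dots+\gamma_{m-N+2}^2)
\end{equation}
with independent standard normal $\gamma_i$; also $d_{N-2}=0$. Require $\eps\le|\gamma_{q-1}|\le2\eps$ if $q\ge2$, and $|\gamma_i|\le\eta\eps$ for the other $i\le q$, where $\eta$ is a small constant. Require also that the first $N-1$ columns, and the projection of the last column on their span, be bounded. This event has the stated properties.

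\emph{Model (P): construction.} Put $j=\lceil\alpha\rceil-1$. The increment of $T_q+T_i-\alpha(N+i)$ from $i-1$ to $i$ is $i-\alpha$, so $j$ attains the minimum in~(\ref{eq:alpha}). If $\alpha>1$, then $q\ge2$. Using the index $q-2$ in~(\ref{eq:alpha}) and $N\ge3$ gives $\alpha\le(q^2-q+1)/(q+1)\le q-1$. In that case $1\le j\le q-2$. Define $\rho$ by $\eps=\rho^{N+j}$.

Factor $z^L-1$ into real monic polynomials of degrees $q$ and $N-1$. This is possible because its real irreducible factors have degree at most two and include a linear one. The two factors are coprime, so multiplication of monic polynomials is a local diffeomorphism there. Thus, for $R\in\mathcal P_q$ near the constant $1$, there is a smooth monic factorization
\[
z^L-R=WV,\qquad \deg W=q,\quad \deg V=N-1,
\]
with $|V_0|$ close to $1$. Since $R=z^L\bmod W$, the map $R\mapsto W$ has a smooth left inverse and is a local diffeomorphism.

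For $f\in\mathcal P_q$, write $[f]_i=f_{q-1-i}$. Let $R$ range over a fixed small cube around $1$. If $j\ge1$, require in addition that
\begin{equation}\label{eq:R}
\eta_0\rho^{j-1}\le[R]_1\le2\eta_0\rho^{j-1},\qquad
|[R]_i|\le\eta\rho^{j-i}\quad(0\le i\le j,\ i\ne1).
\end{equation}
Here $\eta_0$ is a fixed constant that is small relative to the cube, and $\eta\le\eta_0$ is chosen below. Since $j\le q-2$, these conditions do not involve the constant coefficient. In all cases the admissible $R$ have volume at least $c\rho^{T_j}$.

Put $W_\rho(z)=\rho^qW(z/\rho)$. Let $\mathcal B_\eps$ consist of the inputs $x=UW_\rho$, with $U$ in a fixed small neighbourhood of $1$ in $\mathcal P_{N-1}$. The map $W\mapsto W_\rho$ has Jacobian $\rho^{T_q}$, and $(W_\rho,U)\mapsto UW_\rho$ is a diffeomorphism near $(z^q,1)$. Therefore
\[
\Pr(\mathcal B_\eps)\ge c\rho^{T_q+T_j}=c\eps^\alpha .
\]
Multiplication by $U$ modulo $z^{m+1}$ is bounded and has bounded inverse. We may thus take $U=1$ in the remaining estimates, whose constants do not depend on $\eta$.

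\emph{Properties (i) and (iii).} The monic polynomial $v(z)=\rho^{N-1}V(z/\rho)$ equals $z^\ell+O(\rho)$, and $W_\rho v=z^L-\rho^LR(z/\rho)$. The coefficients of the last term are $\rho^{N+i}[R]_i=O(\eps)$.

\emph{Property (ii).} Define
\[
V^{(1)}=\frac{V-V_0}z,\quad V^{(2)}=\frac{V^{(1)}-V_1}z,\quad
S=\frac{R+V_0W}z,\quad \tilde S=\frac{S+V_1W}z .
\]
Then $WV^{(1)}=z^{L-1}-S$ and $WV^{(2)}=z^{L-2}-\tilde S$, with $S,\tilde S\in\mathcal P_q$. Direct calculation gives
\begin{equation}\label{eq:det}
[S]_0=V_0,\qquad [S]_0[\tilde S]_1-[S]_1[\tilde S]_0=V_0^2-V_1[R]_0 .
\end{equation}
Both quantities are bounded away from zero.

For any monic $v$ of degree $N-1$, write $W_\rho v=y+z^L+\tau z^{L-1}$, where $y=\bv X_{n-1}v$. Then
\[
y\bmod W_\rho=-\rho^LR(z/\rho)-\tau\rho^{L-1}S(z/\rho).
\]
The bounded linear form $f\mapsto[f]_1-\rho([S]_1/[S]_0)[f]_0$ annihilates the second term. On the first, its modulus is $\rho^{N+1}|[R]_1+O([R]_0)|\ge\eta_0\eps/2$. Reduction modulo $W_\rho$ is a uniformly bounded operator on $\mathcal P_L$. Hence $d_{n-1}\ge c\eps$.

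By~(\ref{eq:R}) and~(\ref{eq:det}), there are $\tau_1,\tau_2=O(\rho^{j-1})$ such that the two top coefficients of $R+\tau_1S+\tau_2\tilde S$ vanish. Use the monic test vector $\rho^{N-1}(V+\tau_1V^{(1)}+\tau_2V^{(2)})(z/\rho)$. Terms of degree at least $L-2$ do not appear at time $n-2$, so
\[
d_{n-2}\le C\sum_{i=2}^{q-1}\rho^{N+i}\big(|[R]_i|+\rho^{j-1}\big)\le C(\eta+\rho)\eps .
\]
Choosing $\eta$ small, and then $\eps$ small, proves (ii).
\end{proof}

\subsection{Completion of the proof}
Lemma~\ref{lem:bad} gives $\Pr(\sigma\le C\eps)\ge c\eps^\alpha$, so $\E\sigma^{-p}=\infty$ for $p\ge\alpha$. For $p<\alpha$, finiteness in model (P) follows from~(\ref{eq:smallball}) with $p<r<\alpha$. In model (I), (\ref{eq:chi}) and symmetry show that each diagonal entry of $(\bv X_n^T\bv X_n)^{-1}$ is distributed as $1/(P_x\chi_q^2)$. This variable has a finite moment of order $p/2$ when $p<q$.\hfill$\square$

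\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{The conventional weights}
Condition on the input and put $\bnu=(\nu_0,\dots,\nu_n)^T$. Call $(i,m)$ active if tap $i$ is active at time $m\le n$. For such a pair, let $\bv a_{i,m}$ be $\bLam_m\bv X_m\bv P_m\bv e_i$, padded with zeros to length $L$. Then
\begin{equation}\label{eq:a}
w^0_{i,m}=s_i+\bv a_{i,m}^T\bnu,\qquad
\bv a_{i,m}^T\bv X_n=\bv e_i^T,\qquad
\|\bv a_{i,m}\|^2\le(\bv P_m)_{ii}.
\end{equation}
For $m\ge N-1$, the entry $(\bv P_m)_{\ell\ell}$ is the reciprocal of $\min\{\bv v^T\bPhi_m\bv v:v_\ell=1\}$. Together with~(\ref{eq:a}), this gives
\begin{equation}\label{eq:ad}
d_m^{-2}\le\|\bv a_{\ell,m}\|^2\le(\bv P_m)_{\ell\ell}\le\lambda^{-n}d_m^{-2}.
\end{equation}

\begin{lem}\label{lem:slab}
Let $\bv Z\sim\mathcal N(\bv 0,P_\nu\bv I_d)$, and let $Y_1,\dots,Y_M$ be affine functions of $\bv Z$ whose gradients have norm at least $c_1>0$. There are $c,C>0$, depending only on $d,M,b,c_1,P_\nu$, such that
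\[
\Pr\big(\|\bv Z\|\le C\text{ and }|Y_i|>b\text{ for all }i\big)\ge c .
\]
\end{lem}
\begin{proof}
Each set $\{|Y_i|\le b\}$ is a slab of width at most $2b/c_1$. Together they cover at most half of a centred ball of sufficiently large radius. The Gaussian density is bounded below on that ball.
\end{proof}

\subsection{No weight enters the attraction range}
Fix an input in $\mathcal B_\eps$. Apply Lemma~\ref{lem:slab} to all active $w^0_{i,m}$ with $m<n$, and to $d_n\bv a_{\ell,n}^T\bnu$. By~(\ref{eq:a}) and~(\ref{eq:ad}), their gradients have norm at least $\min(1,1/\|\bv X_n\|)$.

On the resulting event, induction in~(\ref{eq:sum}) gives $\bv u_m=\bv 0$ for all $m\le n$. Hence $|h_{\ell,n}|>b/d_n$, and
\begin{equation}\label{eq:tail1}
\Pr(\|\bv h_n\|\ge c\eps^{-1})\ge c\eps^\alpha .
\end{equation}
This gives divergence for $p\ge\alpha$, and settles the case $\alpha\le1$. The argument also applies when $\kappa=0$, with any fixed $b>0$.

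\subsection{Exactly one weight enters the attraction range}
Let $\alpha>1$, and fix an input in $\mathcal B_\eps$. Put $\bv a=\bv a_{\ell,n-1}$ and decompose $\bnu=t\,\bv a/\|\bv a\|+\bnu^\perp$, where $t$ and $\bnu^\perp$ are independent. By~(\ref{eq:ad}) and Lemma~\ref{lem:bad}, $c/\eps\le\|\bv a\|\le C/\eps$. The condition
\begin{equation}\label{eq:land}
w^0_{\ell,n-1}=s_\ell+t\|\bv a\|\in J
\end{equation}
therefore confines $t$ to a subinterval of $[-1,1]$ of length at least $c\eps$, when $\eps$ is small. It has probability at least $c\eps$.

Given $t$, every other active $w^0_{i,m}$ with $m<n$ is affine in $\bnu^\perp$. Its gradient has norm $\min_\tau\|\bv a_{i,m}-\tau\bv a\|$. This norm is at least $1/\|\bv X_n\|$, as the following three cases show.
\begin{itemize}
\item If $i\ne\ell$, then $(\bv a_{i,m}-\tau\bv a)^T\bv X_n\bv e_i=1$.
\item If $i=\ell$ and $|\tau|\ge2$, then $|(\bv a_{\ell,m}-\tau\bv a)^T\bv X_n\bv e_\ell|=|1-\tau|\ge1$.
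\item If $i=\ell$ and $|\tau|<2$, note that $m\le n-2$. By~(\ref{eq:ad}) and Lemma~\ref{lem:bad}(ii), $\|\bv a_{\ell,m}\|\ge1/d_{n-2}\ge3\|\bv a\|$. Hence $\|\bv a_{\ell,m}-\tau\bv a\|\ge\|\bv a\|\ge1/\|\bv X_n\|$.
\end{itemize}

Apply Lemma~\ref{lem:slab} to $\bnu^\perp$. With conditional probability at least $c\eps$ given the input, (\ref{eq:land}) holds, $\|\bnu\|\le C$, and all these other weights lie outside $[-b,b]$. On this event $\bv w_m=\bv w_m^0$ for $m<n$, and $\bv u_n=\kappa g(w^0_{\ell,n-1})\bv e_\ell$. For small $\eps$ it follows that
\begin{equation}\label{eq:kick}
|h_{\ell,n}|\ge\kappa g_0(\bv P_n)_{\ell\ell}-|w^0_{\ell,n}-s_\ell|
\ge\kappa g_0d_n^{-2}-Cd_n^{-1}\ge c\eps^{-2}.
\end{equation}
Consequently
\begin{equation}\label{eq:tail2}
\Pr(\|\bv h_n\|\ge c\eps^{-2})\ge c\eps^{\alpha+1},
\end{equation}
which gives divergence for $p\ge(\alpha+1)/2$.

\subsection{Regularized initialization}
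In model (P), as $\delta\to0$, the regularized conventional weights converge almost surely to $\bv w_m^0$ for every $m\le n$. The regularized gain matrix at time $n$ converges to $\bv P_n$.

The two events above place finitely many conventional weights in open sets. At almost every point of these events, the regularized conventional weights therefore lie in the same sets for all small $\delta$. The same induction then identifies the attraction term, and the first inequality in~(\ref{eq:kick}) holds for the regularized quantities. Thus~(\ref{eq:tail1}), and~(\ref{eq:tail2}) when $\alpha>1$, hold with $\liminf_{\delta\to0}\|\bv h_n^\delta\|$ in place of $\|\bv h_n\|$. Fatou's lemma completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\subsection{Conventional RLS}
Given the input, $\bv w_n^0-\bv s$ is a centred Gaussian vector with covariance at most $P_\nu\bv P_n$. Its conditional $p$th moment is at most $C\|\bv P_n\|^{p/2}$. Part (a) follows from Theorem~\ref{thm:gain} and~(\ref{eq:tail1}).

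\subsection{The $l_0$ attractor}
Divergence is given by Theorem~\ref{thm:lower}. For finiteness, we first show that earlier attraction steps cannot concentrate a weight in the attraction range. Precisely, for every active $(i,m)$,
\begin{equation}\label{eq:anti}
\Pr\big(|w_{i,m}|\le1/\beta\mid\bv X_n\big)\le C(\bv P_m)_{ii}^{-1/2}.
\end{equation}

For each active weight before time $m$, record whether it lies in $[-1/\beta,0)$, in $(0,1/\beta]$, or in neither. There are at most $3^{Nm}$ such patterns. On a given pattern,
\[
\bv g(\bv w_t)=\beta^2\bv D_t\bv w_t+\bv c_t,
\]
where $\bv D_t$ is a diagonal $0$--$1$ matrix supported on the active taps and $\bv c_t$ is a fixed vector.

For each fixed pattern, define $\hat{\bv w}_t$ by running~(\ref{eq:sum}) with these affine maps for \emph{all} noise values. This process is Gaussian given the input, and $\bv w_m$ equals $\hat{\bv w}_m$ for the pattern that actually occurs. Write $\hat{\bv w}_t=\bv P_t\bzeta_t$, where $\bzeta_0=\bv x_0y_0$ and
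\[
\bzeta_{t+1}=\bv A_t\bzeta_t+\bv x_{t+1}y_{t+1}+\kappa\bv c_t,\qquad
\bv A_t=\lambda\bv I+\kappa\beta^2\bv D_t\bv P_t .
\]
We have $\bv D_t\bv P_t\bPhi_t=\bv D_t$ and $\bv P_t\bPhi_t\bv P_t=\bv P_t$. Therefore
\[
\bv A_t\bPhi_t\bv A_t^T=\lambda^2\bPhi_t+2\lambda\kappa\beta^2\bv D_t+\kappa^2\beta^4\bv D_t\bv P_t\bv D_t\succeq\lambda^2\bPhi_t .
\]
This step uses the nonnegative slope of each affine piece of~(\ref{eq:g}).

It follows by induction that, given the input, $\Cov\bzeta_t\succeq P_\nu\lambda^t\bPhi_t$. Equality holds for $t=0$, and
\[
\Cov\bzeta_{t+1}\succeq P_\nu\big(\lambda^{t+2}\bPhi_t+\bv x_{t+1}\bv x_{t+1}^T\big)\succeq P_\nu\lambda^{t+1}\bPhi_{t+1}.
\]
So $\hat w_{i,m}$ has variance at least $P_\nu\lambda^m(\bv P_m)_{ii}$. Bounding its density and summing over the patterns proves~(\ref{eq:anti}).

Put $\pi_i=(\bv P_n)_{ii}$. The least squared norm of a solution of $\bv a^T\bv X_n=\bv e_i^T$ is $[(\bv X_n^T\bv X_n)^{-1}]_{ii}\ge\lambda^n\pi_i$. Hence~(\ref{eq:a}) gives $(\bv P_m)_{ii}\ge\lambda^n\pi_i$. Also $\|\bv P_n\bv e_i\|^2\le\|\bv P_n\|\pi_i$, and
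\[
\|\bv P_n\bv u_n\|\le\kappa\beta\sum_{\substack{(i,m)\text{ active}\\ m<n}}\|\bv P_n\bv e_i\|\,\mathbf 1\{|w_{i,m}|\le1/\beta\}.
\]
Combining these bounds with~(\ref{eq:anti}),
\[
\E\big[\|\bv P_n\bv u_n\|^p\mid\bv X_n\big]
\le C\|\bv P_n\|^{p/2}\sum_i\pi_i^{p/2}\min(1,\pi_i^{-1/2})
\le C\|\bv P_n\|^{\max(p,\,2p-1)/2}.
\]
By Theorem~\ref{thm:gain}, the right side is integrable when $\max(p,2p-1)<\alpha$, that is, when $p<\alpha_0$. Since $\bv h_n=(\bv w_n^0-\bv s)+\bv P_n\bv u_n$, part (b) follows from part (a).

\subsection{The $l_1$ attractor}
Here $\|\bv u_n\|\le C$, so Theorem~\ref{thm:gain} and part (a) give finiteness for $2p<\alpha$.

For the converse, the weight $w_{\ell,N-1}$ is affine in $\nu_{N-1}$ with slope $1/x(0)$, so it is almost surely nonzero. Since $n\ge N$, the number $u_{\ell,n}/\kappa$ is the value at $\lambda$ of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Such a polynomial has no rational root in $(0,1)$. Only finitely many polynomials can occur, so $|u_{\ell,n}|\ge c$.

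On $\mathcal B_\eps$, take $\bv v$ from Lemma~\ref{lem:bad}(iii). For small $\eps$ we have $|\bv v^T\bv u_n|\ge c$. The Cauchy--Schwarz inequality gives
\[
\Gamma:=\bv u_n^T\bv P_n\bv u_n\ge\frac{(\bv v^T\bv u_n)^2}{\bv v^T\bPhi_n\bv v}\ge c\eps^{-2},
\qquad
\bv u_n^T\bv h_n\ge\Gamma-\sqrt\Gamma\,\|\bnu\| .
\]
Restricting to $\|\bnu\|\le1$ yields $\Pr(\|\bv h_n\|\ge c\eps^{-2})\ge c\eps^\alpha$. The $p$th moment therefore diverges for $p\ge\alpha/2$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{gu} Y. Gu, J. Jin, and S. Mei, ``$l_0$ norm constraint LMS algorithm for sparse system identification,'' \emph{IEEE Signal Process. Lett.}, vol.~16, no.~9, pp.~774--777, 2009.
\bibitem{su} G. Su, J. Jin, Y. Gu, and J. Wang, ``Performance analysis of $l_0$ norm constraint least mean square algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~5, pp.~2223--2235, 2012.
\bibitem{eksioglu} E. M. Eksioglu and A. K. Tanc, ``RLS algorithm with convex regularization,'' \emph{IEEE Signal Process. Lett.}, vol.~18, no.~8, pp.~470--473, 2011.
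\bibitem{source} S. Mukhopadhyay, B. K. Das, and M. Chakraborty, ``Performance analysis of $l_0$ norm constrained recursive least squares algorithm,'' arXiv:1602.03283, 2016.
\bibitem{das} B. K. Das, S. Mukhopadhyay, and M. Chakraborty, ``Convergence analysis of $l_0$-RLS adaptive filter,'' arXiv:1710.09259, 2017.
\bibitem{gao} W. Gao, J. Chen, C. Richard, W. Shi, and Q. Zhang, ``Transient performance analysis of the $\ell_1$-RLS,'' arXiv:2109.06749, 2021.
\bibitem{cioffi} J. M. Cioffi and T. Kailath, ``Fast, recursive-least-squares transversal filters for adaptive filtering,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~32, no.~2, 1984.
\bibitem{hubing} N. E. Hubing and S. T. Alexander, ``Statistical analysis of initialization methods for RLS adaptive filters,'' \emph{IEEE Trans. Signal Process.}, vol.~39, no.~8, 1991.
\bibitem{moustakides} G. V. Moustakides, ``Study of the transient phase of the forgetting factor RLS,'' \emph{IEEE Trans. Signal Process.}, vol.~45, no.~10, 1997.
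\bibitem{djehiche} B. Djehiche, O. Mazhar, and C. R. Rojas, ``Finite impulse response models: A non-asymptotic analysis of the least squares estimator,'' arXiv:1911.12794, 2019.
\bibitem{onatski} A. Onatski and V. Kargin, ``The smallest singular value of large random rectangular Toeplitz and circulant matrices,'' arXiv:2412.17091, 2024.
\bibitem{manrique} P. Manrique, ``The condition number of a random banded Toeplitz matrix is typically large,'' arXiv:2602.12581, 2026.
\bibitem{varchenko} A. N. Varchenko, ``Newton polyhedra and estimation of oscillating integrals,'' \emph{Funct. Anal. Appl.}, vol.~10, 1976.
\bibitem{stothers} W. W. Stothers, ``Polynomial identities and Hauptmoduln,'' \emph{Quart. J. Math.}, vol.~32, 1981.
\end{thebibliography}
\end{document}
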